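# Pinning and Optimal Regret of Learning Model Predictive Control on a Lattice with Random Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning Model Predictive Control (LMPC) plans $N$ steps ahead into the set of previously visited states. Its multi-modal variants achieve logarithmic regret, but only relative to the best of their own modes. We compare such controllers with the global optimum on a task with exponentially many routes: the minimum-time crossing of an $L\times L$ directed lattice with independent random obstacles. Let $L$ be large, let $4\le N\le L^{1/3}$, and let the initial trajectory follow the diagonal. First, the expected limiting suboptimality of standard LMPC has exact order $LN^{-2/3}$. No choice of sampled terminal sets and terminal costs satisfying the usual descent condition improves this order, so all such designs have linear regret. Second, among all controllers that respect the LMPC terminal constraint, the optimal expected regret after $J$ iterations has exact order $\min\{L\sqrt J/N,\ L^{5/3}/N^2\}$. The lower bound allows a known map and unlimited computation. The upper bound is attained by an algorithm that widens the safe set through deliberate detours, computed by dynamic programming in strips.

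## I. INTRODUCTION

In LMPC [1], every plan must end at a state from which the task has already been completed. This keeps all iterations feasible, but it also ties the controller to its initial data. Hashimoto and Hashimoto [2] illustrated the resulting loss in obstacle avoidance and proposed Multi-Modal LMPC (MM-LMPC), in which each route has its own terminal set and cost, and a bandit rule chooses among the routes. Assuming finitely many modes, consistent classification and summable convergence, they proved logarithmic regret relative to the best limiting cost of these modes.

The aim behind that construction is global optimality, which this benchmark does not measure. Three questions remain. How much does LMPC lose in a typical cluttered environment? How much of the loss can mode selection recover? How fast can any controller learn while respecting the safe set?

We answer these questions for a minimum-time reach-avoid problem on a planar lattice with independent obstacles. The table gives the orders of the expected values for large task length $L$, horizon $4\le N\le L^{1/3}$, and one initial trajectory along the diagonal. Upper and lower bounds match up to constants that depend only on the obstacle density.

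| Quantity | Exact order | Theorems |
|---|---|---|
| Limiting suboptimality of standard LMPC | $LN^{-2/3}$ | 2, 3 |
| Smallest suboptimality of any terminal design (Definition 2) | $LN^{-2/3}$ | 2, 3 |
| Smallest regret over $J$ iterations under the terminal constraint | $\min\{L\sqrt J/N,\ L^{5/3}/N^2\}$ | 4, 5 |

Theorem 2 also treats $K$ modes with separate memories, initialized along fixed, slowly varying routes. On sufficiently long tasks they improve on standard LMPC by at most a factor of order $\log^2(eK)$.

Two mechanisms produce these laws. The obstacles create *barriers* at a distance of order $N^{2/3}$ from the initial data, and no optimal plan crosses them. A controller can pass them by taking detours, but it then pays a *toll* of order $N^{-2}$ per unit of newly explored area. Staying in a strip of width $W$ costs order $1/W$ per unit length in every iteration. Balancing $W/N^2$ against $J/W$ gives $\sqrt J/N$.

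**Related works on LMPC and random environments:** For constrained linear-quadratic problems, fixed points of LMPC are optimal under a constraint qualification [4]. For nonconvex tasks the closest works are [2] and its extension [3], which adds a soft terminal penalty and again measures regret against the best limiting mode. Our results are consistent with theirs and show how far that benchmark can be from the optimum. Percolation methods were applied to motion planning in [5], and Ma and Karaman [6] related limited lookahead to last-passage percolation. Those works concern a single execution.

Our model is equivalent to the discrete Hammersley process [7], whose stationary version and fluctuation exponents are known [8], [9]. Lemmas 1–5 adapt established tools, and we prove them in the form we need. These tools are the exit-point argument of Emrah, Janjigian and Seppäläinen [10], based on an identity of Rains, the chaining of [11], and the comparison of [12]. The $1/W$ cost of a strip is known for the Poisson model [13]. Blocking a motion by a random barrier is a familiar idea for interfaces [14]. To our knowledge, the toll and pinning lemmas (Lemmas 6 and 8) and the resulting laws for LMPC are new.

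## II. Problem Formulation

Fix $p\in(0,1)$. Each unit cell of $\mathbb Z^2$ is independently free with probability $p$, and otherwise has an obstacle in its interior. The system is

$$x_{t+1}=x_t+u_t,\qquad x_t\in\mathcal X=\{0,\dots,L\}^2,\qquad u_t\in\{e_1,e_2,e_1+e_2\},$$

where the diagonal move is allowed only across a free cell. The vehicle starts at $x_S=(0,0)$ and must reach $x_F=(L,L)$. The input $u=0$ is available only at $x_F$. The stage cost is $h(x)=\mathbf 1\{x\ne x_F\}$.

Points of $\mathbb Z^2$ are called *sites*. A *path* $\pi$ is a sequence of allowed moves, $|\pi|$ is their number, and $d(a,b)$ is the length of a shortest path from $a$ to $b$. A path between two sites of $\mathcal X$ stays in $\mathcal X$. If iteration $j$ follows $\pi^j$, we write

$$T_j=|\pi^j|,\qquad T^*=d(x_S,x_F),\qquad R_J=\sum_{j=1}^J(T_j-T^*).$$

A site $x=(k,l)$ has *progress* $s(x)=k+l$ and *height* $y(x)=k-l$. Drawn as a polygonal line, a path is the graph of a 1-Lipschitz function $s\mapsto\pi(s)$.

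The initial trajectories, or *seeds*, form a nonempty set of paths from $x_S$ to $x_F$.

**Assumption 1 (Initial Trajectories).** There are a deterministic route $g:\{0,\dots,2L\}\to\mathbb R$ and a number $B\ge0$ such that every seed satisfies $|\pi(s)-g(s)|\le B$ for all $s$.

There may be any number of seeds, and they may depend on the obstacles. The staircase that alternates $e_1$ and $e_2$ is always feasible, with $g=0$ and $B=1$.

Throughout, $c$ and $C$ denote positive constants that depend only on $p$ and may change from line to line.

## III. Review of LMPC and Its Multi-Modal Variants

Let $\mathcal{SS}^j$ consist of the states of the seeds and of iterations $1,\dots,j$. At time $t$ of iteration $j$, the controllers of [1]–[3] apply the first move of a solution of

$$\min\ \sum_{k=0}^{N-1}h(x_{t+k|t})+Q(x_{t+N|t})\quad\text{s.t.}\quad x_{t|t}=x_t,\quad x_{t+N|t}\in\mathcal T\subseteq\mathcal{SS}^{j-1},\tag{1}$$

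where the minimum is over allowed inputs. Standard LMPC takes $\mathcal T=\mathcal{SS}^{j-1}$ and the smallest recorded cost-to-go $Q=Q^{j-1}$. We distinguish the constraint in (1) from its objective.

**Definition 1.** A controller is *$N$-admissible* if each move in iteration $j$ is the first move of a path of at most $N$ moves that ends in $\mathcal{SS}^{j-1}$. It may use the whole obstacle map, randomization and unlimited computation.

**Definition 2.** A *terminal design* solves (1) at every time, breaking ties arbitrarily. The pair $(\mathcal T,Q)$ may depend on the time, the history and the map, provided that (1) is feasible and

$$\text{every }x\in\mathcal T\setminus\{x_F\}\text{ has a move to some }x^+\in\mathcal T\text{ with }Q(x^+)<Q(x).\tag{2}$$

The design has *$K$ groups* if the seeds are divided into $K$ groups, and each iteration uses only the states stored in one group and adds its trajectory to that group.

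Condition (2) follows from the usual Lyapunov condition on a terminal cost. Standard LMPC and the hard and soft forms of MM-LMPC [2], [3] all satisfy it: take for $x^+$ the next state on a stored trajectory that attains $Q(x)$. They are therefore terminal designs with $K=1$, for any classifier and any bandit rule. Larger $K$ describes modes that never exchange data.

## IV. Proposed Methodology: Safe-Set Expansion by Lanes

### A. Lanes

Let $N\ge4$ and $\beta=\lfloor(N-1)/3\rfloor$. For $k\ge1$ with $k\beta\le L$, consider the paths that:

1. follow the edge of $\mathcal X$ from $x_S$ to $(k\beta,0)$;
2. keep $|y-k\beta|\le\beta$ until they reach $(L,L-k\beta)$;
3. follow the edge of $\mathcal X$ to $x_F$.

The *lane* $\lambda_k$ is a shortest such path. The lane $\lambda_{-k}$ is defined with the two coordinates exchanged. Let $\sigma_k$ be a shortest path from $x_S$ to $x_F$ subject to $|y|\le(k+1)\beta$. Each of these paths is found by dynamic programming in a strip.

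### B. Summary of the Proposed Algorithm

**Algorithm 1.** Start from a seed $\lambda_0$ with $|\lambda_0(s)|\le\beta$ for all $s$. In stage $k=1,2,\dots$:

1. Execute $\lambda_k$ once and $\lambda_{-k}$ once.
2. If $|\sigma_k|=T^*$, execute $\sigma_k$ in all remaining iterations.
3. Otherwise, execute $\sigma_k$ for $k$ iterations and go to the next stage.

The algorithm keeps the constraint of (1) and replaces its objective by following the chosen path. Apart from the test in step 2, it needs only the obstacles next to sites that can already reach the safe set in $N$ moves.

## V. Theoretical Analysis

### A. Recursive Feasibility

**Theorem 1 (Recursive Feasibility).** For $4\le N\le L$ and every obstacle configuration, Algorithm 1 is $N$-admissible.

*Proof.* Stage $k\ge2$ is reached only if no optimal path satisfies $|y|\le k\beta$. Then $k\beta<L$, so its lanes are defined.

All paths of stage $k+1$ satisfy $|y|\le(k+2)\beta$. It suffices to show, for $k\ge0$, that every $x\in\mathcal X$ in this range reaches one of $\lambda_{-k},\dots,\lambda_k$ within $3\beta\le N-1$ moves. For $0\le i\le k$,

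$$\min\{(i-1)\beta,\ s,\ 2L-s\}\le\lambda_i(s)\le(i+1)\beta .$$

By symmetry, suppose that $x$ is on or above $\lambda_0$. Let $i\le k$ be the largest index for which $x$ is on or above $\lambda_i$. Then $y(x)\le(i+2)\beta$.

Apply $e_2$ repeatedly. While the state is strictly above $\lambda_i$, this move stays in $\mathcal X$ and lowers the height by one. It cannot pass $\lambda_i$ without hitting one of its sites. No site of $\mathcal X$ of height at most $(i-1)\beta$ is strictly above $\lambda_i$. Hence $\lambda_i$ is reached within $3\beta$ moves. ∎

### B. Stationary Potentials

The *section* $Z_s$ is the zigzag line through the sites of progress $s$ or $s+1$. It has exactly one site $[s,y]$ at each integer height $y$. A path defined at progress $s$ passes through $[s,\pi(s)]$. A cell is *ahead* of $Z_s$ if its corner of least progress has progress at least $s$, and is *behind* $Z_s$ otherwise.

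Two paths can touch only at a common site or along a common move. So if two paths join the same two sections, and their heights at the two ends are in weakly opposite orders, they share a site. We say that they *cross*, and we may exchange their parts after that site.

Put $\alpha(\theta)=e^\theta/(e^\theta+\sqrt p)$. On the remote section $Z_{-10L}$, let $F^\theta$ have independent Bernoulli increments, with mean $\alpha(\theta)$ along $e_1$ and mean $\alpha(-\theta)$ along $e_2$. These auxiliary variables are independent of everything else. Extend $F^\theta$ forward by

$$F^\theta(x)=1+\min\{F^\theta(x'):\ x'\to x\text{ is an allowed move}\}.$$

A path is *$F^\theta$-tight* if $F^\theta$ increases by one along each of its moves. Every site ahead of $Z_{-10L}$ is reached from that section by a tight path. A tight path is shortest, and any shortest path between two of its sites is also tight.

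**Lemma 1 (Stationarity, cf. [8], [9]).** Along every move, $F^\theta$ increases by $0$ or $1$. On each section its increments have the initial product law and are independent of the cells ahead. The same holds on the two half-axes that bound a forward quadrant, with independence from the cells in that quadrant.

*Proof.* Let $(i_1,i_2)$ be the increments along the $e_1$-edge and the $e_2$-edge leaving the first corner of a cell. The increments along the opposite edges are $(1+\xi-i_2,\ 1+\xi-i_1)$, where $\xi=i_1i_2\mathbf 1\{\text{obstacle}\}$. Thus $(0,0)$ becomes $(1,1)$, the pair $(1,1)$ becomes $(0,0)$ with probability $p$, and nothing else changes. This preserves the product law, because

$$(1-\alpha(\theta))(1-\alpha(-\theta))=p\,\alpha(\theta)\alpha(-\theta).$$

Now advance the boundary one cell at a time. ∎

Write $F=F^0$. The *excess* of a path $\pi$ from $a$ to $b$ is

$$\rho(\pi)=|\pi|-F(b)+F(a).$$

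It is additive and lies in $[0,|\pi|]$. If $\Delta$ is the excess of an optimal path from $x_S$ to $x_F$, then

$$T_j-T^*=\rho(\pi^j)-\Delta.\tag{3}$$

Define the odd function

$$v(\theta)=\frac{\alpha'(-\theta)-\alpha'(\theta)}{\alpha'(-\theta)+\alpha'(\theta)}.$$

Since $\alpha(0)>1/2$, we have $\alpha''(0)<0$ and $v'(0)=2\alpha(0)-1\in(0,1)$. Fix $\theta_0>0$ such that $\alpha''\le-c$ and $c\le v'\le1$ on $[-2\theta_0,2\theta_0]$. We write $\varepsilon(w,n)$ for a bound of the form $C\exp(-cw^3/n^2)$.

**Lemma 2 (Displacement).** Let $|\theta|\le\theta_0$, $n\ge1$, $w\ge0$ and $x\in Z_{s+n}$. With probability at least $1-\varepsilon(w,n)$, every $F^\theta$-tight path from a site $z\in Z_s$ to $x$ satisfies $|y(x)-y(z)-v(\theta)n|<w$.

*Proof.* By exchanging the coordinates, it suffices to bound the event that some such path has $y(z)\ge y(x)-v(\theta)n+w$. This event decreases in $w$ and is empty for $w>2n+1$. We may therefore assume $6\le w\le cn$, with $c$ small.

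Move the origin to the highest site of progress $s$ whose height is at most $y(x)-v(\theta)n+w$, and write $x=(k,l)$. Then

$$\frac{k-l}{k+l}=v(\zeta)\quad\text{for some }\zeta\in[-2\theta_0,\ \theta-w/(2n)].$$

On the event in question, a tight path to $x$ meets the nonnegative $e_1$-axis.

Put independent Bernoulli increments of mean $\alpha(\varphi)$ on the $e_1$-axis and of mean $\alpha(-\psi)$ on the $e_2$-axis, coupled monotonically in $\varphi$ and $\psi$. Let $H_1^\varphi$ be the minimum, over sites $a$ of the first half-axis, of the sum of the increments up to $a$ plus $d(a,x)$. Define $H_2^\psi$ likewise, and put $H^{\varphi,\psi}=\min\{H_1^\varphi,H_2^\psi\}$. By Lemma 1 we can identify $H^{\theta,\theta}$ with $F^\theta(x)-F^\theta(0)$, and our event implies $H_1^\theta\le H_2^\theta$.

With $M(t)=k\alpha(t)+l\alpha(-t)$, we have

$$\mathbb E\exp\big((\psi-\varphi)H^{\varphi,\psi}\big)=\exp\int_\varphi^\psi M(t)\,dt.\tag{4}$$

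Indeed, $H^{\varphi,\psi}$ is the sum of $k$ increments from $0$ to $(k,0)$ and $l$ increments from $(k,0)$ to $x$. The exponential factor of the first sum changes the parameter $\varphi$ into $\psi$, with normalization $\exp(k\int_\varphi^\psi\alpha(t)\,dt)$. The model is then stationary. The last $l$ increments are independent with mean $\alpha(-\psi)$, and contribute $\exp(l\int_\varphi^\psi\alpha(-t)\,dt)$.

Take $\delta=(\theta-\zeta)/2$ and $\varphi=\theta-\delta$. On our event, $H_1^\varphi\le H_1^\theta\le H_2^\theta\le H_2^\zeta$, so $H^{\varphi,\theta}=H^{\varphi,\zeta}$. By Cauchy–Schwarz and (4), its probability is at most

$$\mathbb E\,e^{\delta(H^{\varphi,\theta}-H^{\varphi,\zeta})/2}\le\exp\Big(\tfrac12\int_\zeta^\varphi\big[M(t+\delta)-M(t)\big]dt\Big)\le e^{-cn\delta^3}.$$

The last step uses $M'(\zeta)=0$ and $M''\le-cn$. Finally, $\delta\ge w/(4n)$. ∎

The *bisection* of an integer interval of length $n$ splits it repeatedly at rounded midpoints until all pieces have length one. Level $i$ has at most $2^i\le2n$ intervals, each of length at most $2n2^{-i}$.

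**Lemma 3 (Tubes).** Let $|\theta|\le\theta_0$, $n\ge1$, $w\ge0$ and $y_0\in\mathbb R$. With probability at least $1-\varepsilon(w,n)$, every $F^\theta$-tight path that ends in $Z_s$ within $w$ of height $y_0$ satisfies

$$\big|y(z)-y_0+v(\theta)(s-s(z))\big|\le2w$$

at all its sites $z$ with $s(z)\ge s-n$.

*Proof.* We may assume $s-n\ge-10L$, by reducing $n$, and $w\ge60n^{2/3}$. Let $\ell(t)=y_0-v(\theta)(s-t)$ and $w_i=2^{-i/2}w/20$. Bisect $[s-n,s]$; at each level $w_i\ge2$.

For each interval $[t,t']$ of level $i$, choose $O(2^{i/2})$ sites of $Z_{t'}$, with spacing at most $w_i$, that span the heights within $3w$ of $\ell(t')$. Apply Lemma 2 with tolerance $w_i$ at these sites. The total failure probability is at most

$$\sum_iC2^{3i/2}\exp(-c2^{i/2}w^3/n^2)\le\varepsilon(w,n).$$

Suppose that there is no failure. A tight path from $Z_t$ to $Z_{t'}$ that ends within $2w$ of $\ell$ changes its deviation from $\ell$ by at most $2w_i$. Otherwise it would cross a tight path to a neighboring grid site, and exchanging their parts would produce a failure there.

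Every integer of $[s-n,s]$ is reached from $s$ by traversing at most one interval of each level. Since $2\sum_iw_i<w/2$, the claim follows by induction along these intervals. ∎

**Lemma 4 (Shortest Paths in a Box).** Let $n\ge1$ and $w\ge n^{2/3}$. Call a site *central* if its progress is in $[s,s+n+1]$ and its height is within $w$ of $y_0$. There is a constant $c_1>0$ such that, with probability at least $1-\varepsilon(w,n)$:

(a) every shortest path between central sites stays within $6w$ of height $y_0$;

(b) if $w\le c_1n$, then $|d(a,b)-d(a',b)|\le Cw^2/n$ for all central $a,a'\in Z_s$ and $b\in Z_{s+n}$;

(c) every shortest path from a central $a\in Z_s$ to a central $b\in Z_{s+n}$ has excess at most $Cw^2/n$.

*Proof.* (a) Choose an integer $y_1\in(y_0+3w,y_0+4w]$. By Lemma 3, all $F$-tight paths from $Z_s$ to $[s+n,y_1]$ have heights in $(y_0+w,y_0+6w]$. Fix one. A shortest path between central sites that exceeded $y_0+6w$ would meet it both before and after doing so. Inserting that piece would give a tight path exceeding $y_0+6w$, a contradiction. The lower side is symmetric.

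(b) By the symmetry $x\mapsto-x$, we may vary the endpoint instead. For small $c_1$, all the distances involved are finite, and we can choose $\theta=Cw/n\le\theta_0$ with $v(\theta)(n-1)\ge3w$. By Lemma 3, every $F^\theta$-tight path from $Z_s$ to a central site of $Z_{s+n}$ starts at height at most $y_0-w$.

Let $b,b'\in Z_{s+n}$ be central, with $y(b)\le y(b')$. A tight path from $z\in Z_s$ to $b'$ crosses a shortest path from $a$ to $b$. Hence

$$d(a,b')+d(z,b)\le d(a,b)+F^\theta(b')-F^\theta(z).$$

Use $d(z,b)\ge F^\theta(b)-F^\theta(z)$, and repeat the argument with $-\theta$. This gives

$$F^{-\theta}(b')-F^{-\theta}(b)\le d(a,b')-d(a,b)\le F^\theta(b')-F^\theta(b).$$

The outer terms are sums of at most $2w$ independent bounded variables, with means $O(\theta w+1)$. By Hoeffding's maximal inequality, they are uniformly $O(w^2/n)$ outside an event of probability $\varepsilon(w,n)$.

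(c) If $2w>c_1n$, use $\rho\le n+1$. Otherwise, by Lemma 3, an $F$-tight path to $b$ starts at some $z\in Z_s$ within $2w$ of height $y_0$. The excess equals $d(a,b)-d(z,b)+F(a)-F(z)$. Apply (b) with $2w$, and Hoeffding's inequality to $F$. ∎

Integrating (c) over $w$ shows that the excess of a shortest path from $[s,y]$ to $[s+n,y]$ satisfies

$$\|\rho\|_4\le Cn^{1/3}.\qquad\text{In particular,}\quad\mathbb E\Delta\le CL^{1/3}.\tag{5}$$

Here $\|\cdot\|_q=(\mathbb E|\cdot|^q)^{1/q}$.

**Lemma 5 (Paths in a Strip).** Let $W\ge1$. The least excess $\rho^*$ of a path from $[s,y]$ to $[s+n,y]$ that stays within $W$ of height $y$ satisfies $\|\rho^*\|_2\le C(n/W+n^{1/3})$.

*Proof.* Bisect $[s,s+n]$. Call $[t,t']$ good if some shortest path from $[t,y]$ to $[t',y]$ stays in the strip. Intervals of length one are good. By Lemma 4(a), an interval is bad with probability at most $\varepsilon(W,t'-t)$.

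Concatenate these shortest paths over the maximal good intervals. Each such interval is the root or has a bad parent. With $n_i=n2^{-i}$, Hölder's inequality and (5) give

$$\|\rho^*\|_2\le Cn^{1/3}+C\sum_i2^in_i^{1/3}e^{-cW^3/n_i^2}=Cn^{1/3}+\frac{Cn}W\sum_ir_ie^{-cr_i^3},$$

where $r_i=Wn_i^{-2/3}$. The $r_i$ form a geometric sequence, so the last sum is bounded. ∎

### C. The Cost of Passing through a Given Window

For an integer $w\ge1$, put $n(w)=\lceil w^{3/2}\rceil$. For an integer interval $I=[y_0,y_0+w]$, the *toll* $\tau(s,I)$ is the least excess of a path that starts in $Z_s$ at a height in $I$ and ends anywhere in $Z_{s+n(w)}$.

**Lemma 6 (Tolls).** There are constants $c_0,c_2,w_0>0$ such that the following hold for $w\ge w_0$.

(a) $\mathbb P\big(\tau(s,I)\ge\sqrt w\big)\ge c_0$.

(b) If $\nu\ge w_0$ and the intervals $I_1,\dots,I_\nu$ of length $w$ have left endpoints at least $3w$ apart, then

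$$\mathbb P\Big(\sum_{i=1}^\nu\tau(s,I_i)\ge c_2\nu\sqrt w\Big)\ge1-\frac{c_0}4.$$

*Proof.* Put $a^-=[s,y_0-w]$, $a^+=[s,y_0+2w]$, $b_0=[s+n(w),y_0]$ and $D=d(\cdot,b_0)$. Let $\pi$, from $a$ to $b$, be a path as in the definition of the toll.

If $y(b)\le y_0$, then $\pi$ crosses a shortest path from $a^-$ to $b_0$. Therefore $d(a^-,b)+D(a)\le|\pi|+D(a^-)$. Also $F(b)\le F(a^-)+d(a^-,b)$. If $y(b)\ge y_0$, the same inequalities hold for $a^+$. In either case,

$$\rho(\pi)\ge\min_\pm\big\{F(a)-F(a^\pm)+D(a)-D(a^\pm)\big\}.\tag{6}$$

Consider two events:

- $\mathcal D$: the oscillation of $D$ on $Z_s$ between $a^-$ and $a^+$ is at most $A\sqrt w$.
- $\mathcal F$: $F([s,y])-F(a^\pm)\ge(A+1)\sqrt w$ for all integers $y\in I$ and both signs.

By (6), together they imply $\tau(s,I)\ge\sqrt w$. They are independent by Lemma 1, since $\mathcal D$ depends only on cells ahead of $Z_s$. Given $\delta>0$, Lemma 4(b), with a large multiple of $w$, provides $A=A(\delta)$ such that $\mathbb P(\mathcal D)\ge1-\delta$ for large $w$. Donsker's theorem gives $\mathbb P(\mathcal F)\ge\kappa(A)>0$ for large $w$. Taking $\delta=1/2$ proves (a) and fixes $c_0$.

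For (b), take $\delta=c_0/16$. By Markov's inequality, at least half of the events $\mathcal D_i$ hold, except with probability $c_0/8$. The events $\mathcal F_i$ use disjoint increments, so they are independent of each other and of all the $\mathcal D_i$. For large $\nu$, Chebyshev's inequality then gives at least $\kappa\nu/4$ indices where both events hold, except with a further probability $c_0/8$. ∎

For a path $\pi$ from $x_S$ to $x_F$, let $\rho_{s,n}(\pi)$ be its excess between $[s,\pi(s)]$ and $[s+n,\pi(s+n)]$. Since the excess is nonnegative and additive,

$$\rho(\pi)\ge\frac1n\sum_{s=0}^{L-1}\rho_{s,n}(\pi)\qquad(1\le n\le L).\tag{7}$$

### D. Asymptotic Suboptimality of Terminal Designs

Given $g$ and $B$, the *corridor* is the set of $x\in\mathcal X$ with $|y(x)-g(s(x))|\le B$. Call a set of sites *closed* if it contains every shortest path of at most $N$ moves whose endpoints it contains. The *hull* $\mathcal H$ is the smallest closed set containing the corridor.

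**Lemma 7 (Confinement).** Under a terminal design, if the seeds of a group lie in the corridor, then all trajectories of that group lie in $\mathcal H$.

*Proof.* An optimal plan in (1), with its idle steps at $x_F$ removed, is a shortest path. If it ends at $x_F$, a shortcut would reduce its stage cost. If it ends elsewhere, take the shortcut and spend the saved steps on the moves given by (2), idling if $x_F$ is reached. This would reduce $Q$ without increasing the stage cost.

The plan joins the current state to a stored state. By induction over iterations and times, both lie in $\mathcal H$, and hence so does the next state. ∎

**Lemma 8 (Pinning).** Let $N\le L$ and $r\ge1$. Suppose that $g$ is Lipschitz with constant at most $c(rN^{2/3})^{-1/2}$, for a sufficiently small $c$. For each $0\le s\le2L$, with probability at least $1-Ce^{-c\sqrt r}$, every site of $\mathcal H\cap Z_s$ satisfies

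$$|y-g(s)|\le B+rN^{2/3}.$$

*Proof.* We construct a barrier above the corridor; the lower one is symmetric. Put

$$k=\lfloor\sqrt{r/50}\rfloor,\qquad w=\lceil kN^{2/3}\rceil,\qquad\theta=w^{-1/2},\qquad v=v(\theta).$$

We may assume that $k$ is large. Then $c\theta\le v\le\theta$, and $g$ is $v/2$-Lipschitz.

Let $G^\theta$ be the backward potential obtained by reflecting the construction of $F^\theta$ through $x\mapsto-x$. Thus $G^\theta(x)$ is one plus the minimum over the successors of $x$, and a $G^\theta$-tight path decreases $G^\theta$ by one in each move. The reflected Lemma 3 confines these paths to tubes of slope $v$.

*Step 1: a trap.* Set

$$S(y)=F^{-\theta}([s,y])+G^\theta([s,y]).$$

The two terms use the cells behind and ahead of $Z_s$, respectively. So $S$ has independent bounded increments. Its drift over two steps is $O(w^{-1/2})$, and its variance is bounded below.

For $0\le i<k$, put $y_i=\lceil g(s)+B\rceil+kw+20wi$. Call $i$ a *trap* if $S(y)>S(y_i)$ for all $y\in[y_i+w,y_i+20w]$. These events are independent. By the invariance principle, each has probability at least $c$. A trap therefore exists except with probability $e^{-ck}$.

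Given a trap $i$, let $y^*$ be the largest minimizer of $S$ on $[y_i,y_i+20w]$, and put $x^*=[s,y^*]$. Then $y^*<y_i+w$ and

$$S(y)>S(y^*)\qquad\text{for }y^*<y\le y_i+20w.\tag{8}$$

Let $\gamma$ consist of two arms: an $F^{-\theta}$-tight path from the remote past section to $x^*$, and a $G^\theta$-tight path from $x^*$ to the remote future section. Choose each arm to maximize the signed area under its graph among the tight paths with the same endpoints.

*Step 2: the position of $\gamma$.* Outside an event of probability $Cke^{-ck}$, the following hold whichever $i$ is selected.

(i) The path $\gamma$ is on or above the corridor.

(ii) Any shortest path between two sites of $\gamma$ with progress in $[s-3N,s+3N]$ has height at most $y_i+18w$.

For (i), fix $i$. Apply Lemma 3, centered at $y_i$, with lengths $n_l=2^l\lceil kw^{3/2}\rceil$ and widths $\omega_l=vn_l/8\ge w$, for $l\ge0$. The failure probabilities sum to at most $\sum_lCe^{-ck2^l}\le Ce^{-ck}$.

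Otherwise, at a distance $t\le n_l$ from $Z_s$, either arm is above the corridor by at least $kw+vt/2-2\omega_l-2$. For $l=0$ this is nonnegative because $2\omega_0\le kw/2$. For $l\ge1$ and $t\ge n_l/2$, it is nonnegative because $vt/2\ge2\omega_l$.

For (ii), Lemma 3 with length $4N$ places these sites within $2w+4vN\le3w$ of height $y_i$. Then apply Lemma 4(a) with width $3w$ and length $6N$. Both steps fail with probability at most $Ce^{-ck^3}$. A union bound over $i$ completes Step 2.

*Step 3: the sites on or below $\gamma$ form a closed set.* Suppose not. Then some shortest path $\pi$ of at most $N$ moves joins two sites $a,b$ of $\gamma$ and is strictly above $\gamma$ in between.

If $a$ and $b$ lie on the same arm, inserting $\pi$ gives a tight path of larger area. This is impossible, so $x^*$ lies strictly between $a$ and $b$.

Consequently $\pi$ contains a site $x\in Z_s$ with $y(x)>y^*$. The progress of $a$ and of $b$ is within $2N+1$ of $s$, so (ii) gives $y(x)\le y_i+18w$. Since $\pi$ is no longer than the part of $\gamma$ from $a$ to $b$, and both arms are tight,

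$$S(y(x))\le F^{-\theta}(a)+|\pi|+G^\theta(b)\le S(y^*).$$

This contradicts (8).

By (i) and Step 3, $\mathcal H$ lies on or below $\gamma$. Its heights on $Z_s$ are at most $y^*+1\le g(s)+B+21kw+1\le g(s)+B+rN^{2/3}$. ∎

**Theorem 2 (Limit of Mode Selection).** There is $c>0$ with the following property. Consider a terminal design with $K$ groups, where the seeds of group $m$ satisfy Assumption 1 with a route $g_m$ and width $B$. Put

$$W=B+N^{2/3}\log^2(eK).$$

If every $g_m$ is $cW^{-1/2}$-Lipschitz and $W^2\log(eK)\le cL$, then

$$\mathbb E\Big[\inf_{j\ge1}T_j-T^*\Big]\ge\frac{cL}W.$$

In particular, $\mathbb ER_J\ge cLJ/W$ for every $J$.

*Proof.* Take $r=C_1\log^2(eK)$, with $C_1$ so large that $r\ge w_0$ and the failure probability in Lemma 8 is at most $c_0/(4K)$. For small $c$, that lemma applies to the hull $\mathcal H_m$ of every group.

Put $w=\lceil2(B+rN^{2/3})\rceil+1\le CW$, and note that $n(w)\le L$. Choose integer intervals $I_{m,s}$ of length $w$ that contain all heights within $B+rN^{2/3}$ of $g_m(s)$. Let $U$ count the pairs $(m,s)$, with $0\le s<L$, for which $\mathcal H_m\cap Z_s$ has a height outside $I_{m,s}$. Then $\mathbb EU\le c_0L/4$.

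Define the penalized optimum

$$Y_m=\min_\pi\Big\{|\pi|+\frac1w\,\#\{0\le s<L:\ \pi(s)\notin I_{m,s}\}\Big\},$$

where $\pi$ ranges over all paths from $x_S$ to $x_F$. By Lemma 7,

$$\inf_jT_j\ge\min_mY_m-U/w.$$

Suppose that $\tau(s,I_{m,s})\ge\sqrt w$. Then every path either pays the penalty $1/w$ at $s$ or has $\rho_{s,n(w)}/n(w)\ge1/(2w)$. By (7) and Lemma 6(a),

$$\mathbb EY_m\ge\mathbb ET^*-\mathbb E\Delta+\frac{c_0L}{2w}.$$

Group the cells of $\mathcal X$ by progress into fewer than $2L$ independent layers. A path uses at most one diagonal in each layer, and that diagonal can be replaced by two moves. Changing one layer therefore changes $Y_m$ by at most $2$. The bounded-differences inequality gives $\mathbb Ee^{t(Y_m-\mathbb EY_m)}\le e^{t^2L}$ for all real $t$. Hence

$$\mathbb E\min_mY_m\ge\min_m\mathbb EY_m-2\sqrt{L\log K}.$$

Combining these estimates with (5),

$$\mathbb E\Big[\inf_jT_j-T^*\Big]\ge\frac{c_0L}{4w}-C\sqrt{L\log(eK)}.$$

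For small $c$, the second term is at most half of the first. ∎

For $K=1$ and seeds near the diagonal, the original controller already attains this order.

**Theorem 3 (Limiting Cost of Standard LMPC).** Let $N\le L$, and let Assumption 1 hold with $g=0$ and $B=N^{2/3}$. Standard LMPC, with any tie-breaking, satisfies

$$\mathbb E\Big[\lim_{j\to\infty}T_j-T^*\Big]\le CLN^{-2/3}.$$

*Proof.* Let $V$ be the optimal value of (1). Shifting an optimal plan gives $V(x_t)\ge1+V(x_{t+1})$ before arrival. Thus $V(x_t)\ge T_j-t$. Since $V(x_S)\le T_{j-1}$ for $j\ge2$, the costs are nonincreasing.

The sets $\mathcal{SS}^j$ increase within a finite set, and the integer values of $Q^j$ are nonincreasing. Both are eventually constant. From then on, each state $x_t$ of the current trajectory is already stored, with $Q^{j-1}(x_t)\le T_j-t$.

A shortcut from $x_t$ to $x_{t'}$ with $t'-t\le N$, followed by the trajectory itself, would now give $V(x_t)<T_j-t$. So every piece of the trajectory with at most $N$ moves is shortest.

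The piece from $[s,\pi^j(s)]$ to $[s+N,\pi^j(s+N)]$ has at most $N$ moves. By Lemmas 7 and 8, both of its ends have $|y|\le(r+1)N^{2/3}$, except with probability $Ce^{-c\sqrt r}$. By Lemma 4(c), its excess is at most $Cr^2N^{1/3}$, with a failure probability of the same form. These events do not depend on $j$.

Integrating over $r$ bounds the expected excess of the piece by $CN^{1/3}$. Cover $[0,2L]$ by $\lceil2L/N\rceil$ such pieces and use (3). ∎

### E. The Optimal Regret

**Theorem 4 (Regret Lower Bound).** There is $c>0$ with the following property. Let Assumption 1 hold, with any deterministic route $g$, and let $B+N\le cL^{2/3}$. Every $N$-admissible controller satisfies, for all $J\ge1$,

$$\mathbb ER_J\ge cL\min\Big\{\frac J{B+N},\ \frac{\sqrt J}N,\ \frac{L^{2/3}}{N^2}\Big\}.$$

*Proof.* We first show that the stored trajectories form a ladder at each progress $0\le s<L$. The state $[s,\pi^j(s)]$ reaches a previously stored trajectory $\pi'$ with, say, $k$ axial moves and at most $N-k$ diagonal moves. This changes the height by at most $k$ and ends at progress at most $s+1+2N-k$. Since $\pi'$ is 1-Lipschitz,

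$$|\pi^j(s)-\pi'(s)|\le2N+1.\tag{9}$$

Let $w=\max\{3N,\lceil w_0\rceil\}$. Let $W\ge C_2(B+N)$ be an integer with $n(2W+1)\le L$, where $C_2$ is large. Choose an integer interval $I_s$ of length $2W+1$ containing $[g(s)-W,g(s)+W]$. In each of the ranges

$$(g(s)+B,\ g(s)+W)\qquad\text{and}\qquad(g(s)-W,\ g(s)-B),$$

place $\nu=\lfloor W/(8w)\rfloor\ge w_0$ small intervals of length $w$, with left endpoints $3w$ apart. With probability at least $c_0/2$, the event of Lemma 6(a) holds for $I_s$ and that of Lemma 6(b) holds on both sides. There are then two cases.

*All $J$ trajectories have $\pi^j(s)\in I_s$.* Each of them pays the toll of $I_s$, so

$$\sum_j\rho_{s,n(2W+1)}(\pi^j)\ge J\sqrt{2W+1}.$$

*Some trajectory has $\pi^j(s)\notin I_s$.* Iterating (9) leads from it to a seed in steps of at most $w$. Every small interval on that side therefore contains the height of an executed trajectory, and these trajectories are distinct. Hence

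$$\sum_j\rho_{s,n(w)}(\pi^j)\ge c_2\nu\sqrt w.$$

In both cases, whatever the controller does,

$$\sum_{j=1}^J\Big[\frac{\rho_{s,n(2W+1)}(\pi^j)}{n(2W+1)}+\frac{\rho_{s,n(w)}(\pi^j)}{n(w)}\Big]\ge c\min\Big\{\frac JW,\ \frac W{N^2}\Big\}.$$

Take expectations and sum over $s$. By (3), (5) and (7),

$$\mathbb ER_J\ge cL\min\Big\{\frac JW,\ \frac W{N^2}\Big\}-CJL^{1/3}.$$

Choose $W=\lceil\max\{C_2(B+N),N\sqrt J\}\rceil$, so that the minimum is $J/W$. There is $c_3>0$ such that $W\le c_3L^{2/3}$ implies both $n(2W+1)\le L$ and $\mathbb ER_J\ge cLJ/W$.

By the hypothesis on $B+N$, this proves the theorem for $J\le J_0=\lfloor(c_3L^{2/3}/(2N))^2\rfloor$, and $J_0\ge1$. For larger $J$, we have $\mathbb ER_J\ge\mathbb ER_{J_0}\ge cL^{5/3}/N^2$. ∎

**Theorem 5 (Matching Regret Bound).** For $4\le N\le L^{1/3}$ and all $J\ge1$, Algorithm 1 satisfies

$$\mathbb ER_J\le CL\min\Big\{\frac{\sqrt J}N,\ \frac{L^{2/3}}{N^2}\Big\}.$$

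*Proof.* Put $k_0=L^{2/3}/N\ge1$. By (3), the regret of a path is at most its excess. Repeating an optimal path adds no regret. Stage $k$, if reached, therefore contributes at most

$$X_k=\rho(\lambda_k)+\rho(\lambda_{-k})+k\rho(\sigma_k).$$

The two edge segments of a lane have total excess at most $2k\beta$. By Lemma 5 and $N\le L^{1/3}$,

$$\|X_k\|_2\le C\Big(k\beta+\frac L\beta+kL^{1/3}\Big)\le\frac{CL}N\Big(1+\frac k{k_0}\Big).$$

Stage $k\ge2$ is reached only if no optimal path satisfies $|y|\le k\beta$. By Lemma 4(a), this has probability at most $Ce^{-c(k/k_0)^3}$. A completed stage $k$ lasts $k+2$ iterations, so only stages $k\le2\sqrt J$ begin by iteration $J$. Cauchy–Schwarz gives

$$\mathbb ER_J\le\frac{CL}N\sum_{k\le2\sqrt J}\Big(1+\frac k{k_0}\Big)e^{-c(k/k_0)^3}\le\frac{CL}N\min\{\sqrt J,\ k_0\}.\qquad∎$$

For the staircase seed, $4\le N\le L^{1/3}$ and large $L$, all hypotheses of Theorems 1–5 hold with $K=1$. This proves the table in Section I. In this setting, any logarithmic bound $\mathbb ER_J\le A(1+\log J)$ against the global optimum, valid for all $J$, requires $A\ge cL^{5/3}/(N^2\log L)$. This follows by taking $J=J_0$ in Theorem 4.

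## VI. Conclusion

On the random lattice, with seeds near the diagonal and $4\le N\le L^{1/3}$, standard LMPC loses a fraction of order $N^{-2/3}$ of the optimal time in expectation. Clustering, bandit rules and terminal penalties that preserve descent cannot improve this order. Controllers that accept detours can reach the global optimum under the same terminal constraint. Their optimal regret grows as $L\sqrt J/N$ until it saturates at order $L^{5/3}/N^2$.

The proofs use planarity and the explicit stationary potentials of this model. We have not established the same exponents for continuous vehicle dynamics, other obstacle distributions or higher dimensions. It also remains open whether the factor $\log^2(eK)$ in Theorem 2 is sharp, and whether the optimal regret can be attained with $N$-step optimizations alone.
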